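# A Universal Adversarial Sketch for Symmetric Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial sketch model of Mironov, Naor and Segev, two parties with no shared secret compress streams of updates chosen by an adversary. Its authors asked whether every problem with short public-coin sketches still has sublinear sketches and efficient protocols in this model. They proved this for two problems.

We prove it, for sketch size, update time and communication, for every *symmetric* problem over a large universe. A problem is symmetric if it is invariant under permuting the coordinates and changing their signs. Let the inputs be $K$-sparse vectors of length $N$ with polynomially bounded integer entries, where $K^3\le N\le \mathrm{poly}(K)$. Suppose that a symmetric problem has a poly-logarithmic public-coin sketch that supports arbitrary update sequences. Then it has an adversarial protocol with sketches of size $K^{1/2+o(1)}$ and poly-logarithmic update time and communication. The exponent $1/2$ is optimal. One protocol serves all these problems, and the problem may be chosen after the sketches are formed.

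The protocol is non-explicit, and its final computation is not efficient in general.

## 1 Introduction

Most sketching algorithms hash the data at random, and two sketches can be compared only if they use the same hash functions. Their analysis assumes that the data are independent of these functions. This paper studies what can be done when the parties have no randomness that is both shared and hidden from whoever supplies the data.

**The standard sketch model.** Alice and Bob receive insertions and deletions that define vectors $x$ and $y$. They maintain short sketches using a common random string that is independent of the updates. A referee then answers a question about $(x,y)$ from the sketches. Many distances and similarity measures can be approximated with sketches of poly-logarithmic size.

**The adversarial sketch model.** Mironov, Naor and Segev [20] reveal everything the parties share to an unbounded adversary, who then chooses the updates. The parties may toss private coins, and they communicate only after the last update. Testing the equality of two sets of size $K$ now requires sketches of $\Omega(\sqrt K)$ bits [5, 22]. For equality and for approximating the symmetric difference, the protocols of [20] match this bound up to poly-logarithmic factors. The general question raised there is the following.

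> *Does a short public-coin sketch with fast updates always yield an adversarial protocol with sublinear sketches, in which updating, communicating and computing the answer all have poly-logarithmic cost?*

### 1.1 Our Contributions

We consider pairs $x,y\in\{-M,\dots,M\}^N$ whose supports together contain at most $K$ coordinates. A problem is *symmetric* if its acceptable answers depend only on the multiset of pairs $(x_i,y_i)$, each taken up to sign. For distances, this is the usual notion of a symmetric norm. The models are defined in Section 2.

**Theorem 1.1.** *Let $N\ge K\ge2$, $M,s\ge1$ and $0<\epsilon<1/2$, and put $\Lambda=(s+\log(NM))/\epsilon$. There is a non-explicit protocol in the adversarial sketch model with the following properties.*

1. *Universality: Let $f$ be any symmetric problem that has a standard protocol with $s$-bit sketches and error $\delta$. Then a randomized rule, not necessarily efficient, solves $f$ from the transcript with error at most $\delta+K^2/N+\epsilon$.*
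2. *The sketches have size $\sqrt K\cdot2^{O(\sqrt{\log N})}\cdot\mathrm{poly}(\Lambda)$.*
3. *The worst-case update time is $\mathrm{poly}(\Lambda)$.*
4. *The communication is $\mathrm{poly}(\Lambda)$.*

We assume nothing about the update time of the standard protocol. The term $K^2/N$ can be made negligible by padding the universe, provided that the standard protocol exists for the padded universe.

| | Problems | Sketch size | Update time |
|---|---|---|---|
| [20] | equality, symmetric difference | $\widetilde O(\sqrt K)$ | polylog |
| From [3, 21] | all short linear sketches | $\widetilde O(\sqrt K)$ | $\widetilde O(\sqrt K)$ |
| Theorem 1.1 | all symmetric problems with short sketches | $K^{1/2+o(1)}$ | polylog |

Table 1: Parameters for $N\ge K^3$ and $N,M\le\mathrm{poly}(K)$. The communication is poly-logarithmic in every row.

The theorem covers the $\ell_p$ distances for $0<p\le2$ [2, 16], additive approximation of cosine similarity, and all symmetric norms with poly-logarithmic sketches [9]. Even for Euclidean distance, we know of no earlier protocol in this range of $N$ with sublinear sketches and poly-logarithmic update time. Equality is symmetric, so the factor $\sqrt K$ is necessary.

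We do not obtain the poly-logarithmic *computation* requested in [20]. Producing the messages takes time nearly linear in the sketch size, and the general decision rule uses exhaustive search.

**A universal standard sketch.** The theorem also has a consequence with no adversary present.

**Corollary 1.2.** *One public-coin linear sketch of $\mathrm{poly}(\Lambda)$ bits solves every symmetric problem that has a standard protocol with $s$-bit sketches. The error increases by at most $K^2/N+\epsilon$, and decoding need not be efficient.*

### 1.2 Related Work

The closest work is [20]. From it we take the use of one unbalanced graph per scale, and the sampling of a common bucket by letting Alice choose a row and Bob a column.

**Universal sketches.** Estimation by level sets is due to Indyk and Woodruff [17]. It has been developed for monotone sums $\sum_i g(x_i)$ [12], for nearly all such sums, with nearly periodic $g$ left open [11], and for symmetric norms [9]. Pettie and Wang [23] and Wang [24] estimate such sums by decomposing them into characters. Our gauges are built from the same functions. These works treat particular forms of statistic, whereas we simulate an arbitrary given sketch.

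**Tools.** The reduction to linear sketches is due to Ganguly [14] and to Li, Nguyen and Woodruff [19]. We include a short proof of the form we need. Bounding Hellinger distances by entropy is standard in information complexity [6] and for random walks [7]. Andoni, Krauthgamer and Razenshteyn [4] derive Hilbertian structure from sketches for norms.

**Other adversarial models.** Adaptive streaming allows an adversary to see the outputs of one algorithm with hidden coins [15, 25]. The white-box model reveals the coins as well [1]. Computationally bounded adversaries are studied in [10, 13]. We use no computational assumption.

### 1.3 Overview of Our Techniques

**Relaxation 1: Slow updates.** By Newman's argument [21], a list of $\widetilde O(K)$ seeds is good for all inputs. Arrange the seeds in a square, and let Alice run a random row and Bob a random column [3]. They have one seed in common. However, every update changes about $\sqrt K$ sketches.

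**Relaxation 2: No cancellations.** The encoding of [20] sends each coordinate to a few fixed buckets. This is enough for counting nonzero coordinates. For Euclidean distance, an adversary can put many tiny entries into the buckets of one large entry and cancel it. Random signs would prevent this, but the parties must agree on them.

**Shared signs with fast updates.** We give coordinate $i$ a public binary matrix $X_i$ and the sign $(-1)^{\alpha^TX_i\beta}$. Alice chooses $\alpha$ privately, and Bob chooses $\beta$. Alice adds an update of coordinate $i$ to a single cell, indexed by $\alpha^TX_i$. Once she learns $\beta$, she can compute the signed sum from her cells. Bob does the same with $X_i\beta$. We show that one choice of matrices prevents small entries from adding coherently, for all inputs at once.

**Simulating an unknown sketch.** A sketch for a symmetric problem is essentially a sum of independent steps in a finite abelian group. Since the group is small, this sum is insensitive to most changes in the input. We measure its sensitivity by a Hilbertian metric on the possible entries. Our counters can be analyzed in every such metric, so the metric can be chosen after the data arrive. We recover the few entries that are large in this metric, and replace the rest by a compound Poisson variable built from samples. That replacement loses certain parities, which we restore from the counters.

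### 1.4 Paper Organization

Section 2 defines the models and gives a normal form for standard protocols. Section 3 describes the encoding, and Section 4 shows how the parties sample it. Section 5 proves Theorem 1.1. Section 6 constructs the required hash and sign families, and Section 7 lists open problems.

## 2 The Adversarial Sketch Model

An update adds $\pm1$ to one coordinate. A pair $(x,y)$ is *legal* if its entries have absolute value at most $M$ and $z_i=(x_i,y_i)\in\mathbb Z^2$ is nonzero for at most $K$ indices. Only the final pair must be legal. The lengths of the update sequences and the intermediate vectors are unrestricted. A *problem* $f$ assigns a set of acceptable answers to each legal $z$.

**Standard protocols.** A shared random string selects a referee and, for each party, a deterministic automaton with at most $2^s$ states. Each automaton reads its party's updates, and the referee answers from the two final states. For every fixed pair of sequences leading to a legal input, the error is at most $\delta$.

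**Adversarial protocols.** The adversary knows the protocol and all its public data, but sees neither the private coins nor the sketches. The parties process their updates in isolation and then interact. In both models, read-only public data do not count toward the sketch size. We charge one lookup for each access to these data. A protocol is *non-explicit* if we only prove that suitable public data exist.

Let $G=G_A\times G_B$ be an abelian group. For $u\in\mathbb Z^2$ and $a\in G$, write $u\cdot a=(u_1a_A,u_2a_B)$.

**Lemma 2.1.** *Suppose that a symmetric problem $f$ has a standard protocol with $s$-bit sketches and error $\delta$. There is a distribution over triples $(G,\mu,R)$ as follows. The group $G=G_A\times G_B$ is abelian of order at most $4^s$. The distribution $\mu$ is uniform on a list $\pm c_1,\dots,\pm c_N\in G$, and $R$ is a randomized map from $G$ to answers. For every legal $z$,*

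$$\Pr\Big[R\Big(\sum_i z_i\cdot a_i\Big)\notin f(z)\Big]\le\delta+K^2/N,$$

*where the $a_i$ are independent samples from $\mu$.*

**Proof.** Every update sequence induces a map on the disjoint union of the state sets of Alice's finitely many possible automata. Among the sequences with sum zero, choose one, $e$, whose image $V$ is smallest. For any sequence $w$, the sequence $we$ maps $V$ into $V$. It permutes $V$, since otherwise $ewe$ followed by a sequence of opposite sum would have a smaller image.

Let $\Gamma_x$ be the nonempty set of permutations of $V$ induced by sequences with sum $x$. Then $\Gamma_x\Gamma_{x'}\subseteq\Gamma_{x+x'}$, so $H=\Gamma_0$ is a finite group. It follows that every $g\in\Gamma_x$ has $g^{-1}\in\Gamma_{-x}$, and hence $\Gamma_x=gH=Hg$. Thus $\mathbb Z^N$ acts on the $H$-orbits in $V$.

Fix an automaton, and let $v$ be its state after $e$. The orbits $v\Gamma_x$ lie in its state set. So the stabilizer of $vH$ has index at most $2^s$ in $\mathbb Z^N$, and we let $G_A$ be the quotient. Present $x$ as $e$ followed by a sequence of sum $x$ inducing a uniform element of $\Gamma_x$. This distribution on sequences does not depend on the automaton. The final state is uniform on $v\Gamma_x$, so it can be sampled from the image of $x$ in $G_A$.

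Do the same for Bob, and let $c_i\in G$ be the pair of images of the $i$-th unit vector. We obtain a rule $R$ that solves $f$ from $\sum_i z_i\cdot c_i$ with error $\delta$. By symmetry, we may first apply a random signed permutation to the coordinates. Replacing the at most $K$ distinct random indices used by independent ones costs at most $K^2/N$ in total variation. ■

## 3 An Encoding for All Gauges

The encoding is parameterized by an accuracy $0<\gamma<1/10$. It does not depend on the metric in which it will be analyzed.

### 3.1 Gauges

**Definition 3.1.** *A* gauge *is a function $d:\mathbb Z^2\to[0,\infty)$ given by a finite sum*

$$d(u)^2=\sum_\theta w_\theta\,|1-e^{2\pi i\langle\theta,u\rangle}|^2,\qquad \theta\in\mathbb R^2,\quad w_\theta\ge0.$$

*The* energy *of a list $z$ is $E_d(z)=\sum_i d(z_i)^2$. For a finitely supported nonnegative measure $\eta$, it is $E_d(\eta)=\sum_u\eta(u)d(u)^2$.*

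A gauge is even and subadditive. Let $r(u)$ be the real vector with coordinates $2\pi\sqrt{w_\theta}\,\{\langle\theta,u\rangle\}$, where $\{\cdot\}\in[-1/2,1/2)$ is the residue modulo one. For all signs $\sigma_i$,

$$d\Big(\sum_i\sigma_iu_i\Big)\le\Big\|\sum_i\sigma_ir(u_i)\Big\|_2,\qquad \|r(u)\|_2\le\frac\pi2\,d(u).\tag{3.1}$$

A function $F$ from $\mathbb Z^2$ to a normed space is *$d$-smooth* if $F(0)=0$ and

$$\|F(u)-F(v)\|\le\min\{d(u-v),d(u+v)\}\cdot(d(u)+d(v)).$$

Such a function is even and satisfies $\|F(u)\|\le d(u)^2$. The function $d^2$ is itself $d$-smooth.

### 3.2 The Encoding

We use two kinds of families, both constructed in Section 6.

**Definition 3.2.** *Functions $h_1,\dots,h_D:[N]\to[B]$ are* $(k,\zeta)$-lossless *if $\mathrm E_c|h_c(I)|\ge(1-\zeta)|I|$ whenever $|I|\le k$.*

**Definition 3.3.** *Functions $\sigma_1,\dots,\sigma_N:\Omega\to\{\pm1\}$ are* $\tau$-balanced *if, for all Euclidean vectors $r_i$ and all $\lambda>0$,*

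$$\Pr_{\omega\in\Omega}\Big[\Big\|\sum_i\sigma_i(\omega)r_i\Big\|_2>\lambda\Big]\le C_0\left(\frac{\log^2N}{\lambda^4}\Big(\sum_i\|r_i\|_2^2\Big)^2+\frac\tau\lambda\sum_i\|r_i\|_2\right).$$

*Here $C_0$ is the absolute constant obtained in Theorem 6.2.*

**A formal description.** Let $J=\lceil\frac12\log(K/\gamma)\rceil$ and $\zeta=\gamma^3/\log N$. For each *level* $j=0,\dots,J$, put

$$\rho_j=2^{-j},\qquad k_j=\left\lceil\frac{\log^2N}{\gamma^5\rho_j^2}\right\rceil,\qquad \tau_j=\frac{\gamma^2}{\rho_j\sqrt K}.$$

Level $j$ uses a $\tau_j$-balanced family and a $(k_j,\zeta)$-lossless family. The latter has $D=O(\log N/\zeta)$ functions and $B_j=O(k_j/\zeta)$ buckets, where $B_j$ is a perfect square. Given $c$ and $\omega$, the *counter* of bucket $v$ is

$$S_v=\sum_{i:\,h_c(i)=v}\sigma_i(\omega)z_i\in\mathbb Z^2.$$

For the analysis, fix a legal $z$ and a gauge with $E_d(z)\le1$. Order the coordinates by decreasing $d(z_i)$. The first coordinate in a bucket is its *leader*, and the others are *followers*. Write $S_v=l_v+n_v$ for their respective contributions, both zero in an empty bucket. Let $e_v$ be the energy of the followers.

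A bucket at level $j$ is *quiet* if

$$e_v\le(\gamma\rho_j)^2\quad\text{and}\quad\Big\|\sum_{\text{followers }i}\sigma_i(\omega)r(z_i)\Big\|_2\le\gamma\rho_j.$$

Otherwise it is *noisy*. By (3.1), a quiet bucket has $d(n_v)\le\gamma\rho_j$.

**Lemma 3.4.** *For uniform $c$ and $\omega$ at level $j$, the expected number of noisy buckets is $O(\gamma/\rho_j^2)$. The followers with $d(z_i)\ge\rho_j/2$ have expected total energy at most $\zeta$.*

**Proof.** We drop the index $j$. As in [8], we first turn expansion into a weighted statement. For $n\le k$, the first $n$ coordinates contain at most $\zeta n$ followers in expectation. Summation by parts shows that the followers among the first $k$ coordinates have expected energy at most $\zeta$. Since $k\ge4/\rho^2$, this proves the second claim.

The remaining weights $d(z_i)^2$ are at most $1/k$ and sum to at most one. Their vector is therefore a convex combination of vectors $\mathbf 1_I/k$ with $|I|\le k$. For each of these, the total amount by which bucket loads exceed $1/k$ is $(|I|-|h_c(I)|)/k$. Its expectation is at most $\zeta$. By convexity,

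$$\mathrm E_c\sum_v(e_v-1/k)^+\le2\zeta.$$

Let $\lambda=\gamma\rho$, and let $\ell_v$ be the sum of $d(z_i)$ over bucket $v$. Given $c$, the probability that $v$ is noisy is

$$O\Big(\min\{1,(e_v\log N/\lambda^2)^2\}+\tau\ell_v/\lambda\Big).$$

Split $e_v$ into $\min\{e_v,1/k\}$ and $(e_v-1/k)^+$, and use $\min\{1,(A+A')^2\}\le4A^2+2A'$. We have $\sum_ve_v\le1$ and $\sum_v\ell_v\le\sqrt K$. So the expected number of noisy buckets is

$$O\left(\frac{\log^2N}{k\lambda^4}+\frac{\zeta\log N}{\lambda^2}+\frac{\tau\sqrt K}{\lambda}\right)=O(\gamma/\rho^2).\qquad■$$

Let $\phi_j$ be the piecewise linear function that equals one at $\rho_j$ and vanishes outside $(\rho_j/2,2\rho_j)$. These functions sum to one on $[\rho_J,1]$.

**Lemma 3.5.** *Let $S^{(j)}$ be the counter at level $j$ for uniform $c$, $\omega$ and $v$. For every $d$-smooth $F$,*

$$\Big\|\sum_{j}B_j\,\mathrm E\big[\phi_j(d(S^{(j)}))F(S^{(j)})\big]-\sum_iF(z_i)\Big\|=O(\gamma J).$$

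**Proof.** Put $F_j(u)=\phi_j(d(u))F(u)$, so that $\|F_j\|\le4\rho_j^2$ everywhere. The $j$-th term equals $\mathrm E\sum_vF_j(S_v)$. We replace each $S_v$ by $l_v$.

By Lemma 3.4, the noisy buckets contribute expected error $O(\gamma)$. A quiet bucket contributes only if both $d(S_v)$ and $d(l_v)$ lie in $[\rho_j/4,3\rho_j]$. There are at most $16/\rho_j^2$ such buckets. Each contributes $O(\gamma\rho_j^2)$, because $F$ is smooth and $\phi_j$ is $2/\rho_j$-Lipschitz.

Adding the terms $F_j(z_i)$ of the followers costs at most $\zeta$ in expectation. Finally, the coordinates with $d(z_i)<\rho_J$ have total energy at most $\gamma$. ■

## 4 The Sampling Protocol

A *batch* consists of $Q$ independent uniformly chosen counters from every level. A *table* consists of all $B_0$ counters at level $0$, for one uniform choice of $c$ and $\omega$. Given a gauge $d$, a batch defines a measure $\eta$: each counter $S$ from level $j$ contributes an atom of mass $(B_j/Q)\phi_j(d(S))$ at $S$.

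**Theorem 4.1.** *For a suitable $Q$, there is a non-explicit adversarial protocol that outputs two batches and a table, all independent. Its update time and communication are $\mathrm{poly}(\log(NM)/\gamma)$. Its sketch size is larger by a factor of at most $\sqrt K\,2^{O(\sqrt{\log N})}$. For every legal $z$ and every fixed gauge with $E_d(z)\le1$, the following hold.*

1. *For every $d$-smooth $F$, the mean of $\sum_u\eta(u)F(u)$ is within $O(\gamma\log(K/\gamma))$ of $\sum_iF(z_i)$.*
2. *The atoms of $\eta$ are independent. Their energies have deterministic upper bounds whose squares sum to at most $\gamma$.*
3. *With probability $1-O(\gamma)$, every bucket of the table is quiet.*

**The protocol.** By Theorem 6.2, the signs at level $j$ can be taken to be

$$\sigma_i(\alpha,\beta)=(-1)^{\alpha^TX_i\beta},\qquad \alpha,\beta\in\mathbb F_2^{t},\qquad 2^t=2^{O(\sqrt{\log N})}/\tau_j.$$

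We describe how to sample one counter. View a bucket as a pair $(v_1,v_2)\in[\sqrt{B_j}]^2$. Alice privately chooses $v_1$ and $\alpha$, and Bob privately chooses $v_2$ and $\beta$. For every $c\in[D]$, every $v'\in[\sqrt{B_j}]$ and every row vector $w\in\mathbb F_2^t$, Alice maintains

$$A[c,v',w]=\sum_{i:\ h_c(i)=(v_1,v'),\ \alpha^TX_i=w}x_i.$$

Bob maintains the analogous array for his column of buckets, indexed by $X_i\beta$. All cells are stored modulo $2KM+1$, which determines their final values.

In the interaction phase, Alice chooses $c$ and the parties exchange their choices. Alice announces $\sum_w(-1)^{w\beta}A[c,v_2,w]$, the first component of the counter. Bob announces the second component in the same way.

The parties use independent choices for different counters. For the table, they keep cells for all $B_0$ buckets.

**Proof of Theorem 4.1.** The updates are independent of the private choices, so the counters have the required distribution. Property 1 is Lemma 3.5, and Property 3 is Lemma 3.4 for $j=0$. An atom from level $j$ has energy at most $4B_j\rho_j^2/Q$. Since $B_j\rho_j^2=\mathrm{poly}(\log N/\gamma)$, some $Q=\mathrm{poly}(\log N/\gamma)$ gives Property 2.

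For each sampled counter and each $c$, an update changes at most one cell. The number of these cells is $\sqrt{B_j}\,2^t$. The factor $1/\rho_j$ in $\sqrt{B_j}$ cancels the factor $\rho_j$ in $1/\tau_j$, giving the stated size. The same bounds hold for the table, since $B_0=\mathrm{poly}(\log N/\gamma)$. Only the random choices and the counters are communicated. ■

## 5 Simulating a Symmetric Sketch

Fix $(G,\mu)$ as in Lemma 2.1. Products of measures on $G$ denote convolution, and $\|\cdot\|$ is the $\ell_1$ norm. We write $[g]$ for a point mass and $1$ for $[0]$. Let $a,a'$ be independent samples from $\mu$, and define

$$P_u=\mathrm{law}(u\cdot a),\qquad T(z)=\prod_iP_{z_i},\qquad L_u=\tfrac12(P_u^2-1),\qquad L_\eta=\sum_u\eta(u)L_u.$$

We use $T$ for any list of values. For nonnegative $\eta$, the measure $\exp(L_\eta)$ is a compound Poisson distribution. All these measures are symmetric, so their Fourier coefficients are real.

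**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for $\gamma=\Lambda^{-C}$. Given $(G,\mu)$ and the output of Theorem 4.1, one can sample an element of $G$ whose unconditional distribution is within $O(\epsilon)$ of $T(z)$, for every legal $z$.*

### 5.1 Smoothing

For a probability measure $p$ on $G$, let

$$H_p(g)=\big\|\sqrt{[g]p}-\sqrt p\,\big\|_2,\qquad d_p(u)^2=\mathrm E\,H_p(u\cdot(a+a'))^2,$$

where square roots are taken pointwise. The function $H_p$ is even and subadditive. By Cauchy–Schwarz, $\|([g]-1)p\|\le2H_p(g)$.

By Parseval, $H_p(g)^2=\sum_\chi w_\chi|1-\chi(g)|^2$ with $w_\chi\ge0$, where $\chi$ ranges over the characters of $G$. Hence $d_p^2=\sum_\chi w_\chi d_\chi^2$, where

$$d_\chi(u)^2=\mathrm E\,|1-\chi(u\cdot(a+a'))|^2=2\big(1-\widehat{P_u}(\chi)^2\big).$$

Both $d_\chi$ and $d_p$ are gauges. Call a list $u_1,\dots,u_n$ a *relation* if $\sum_i\pm u_i=0$ for some choice of signs.

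**Lemma 5.2.** *The following hold for all values $u,v$ and all nonnegative $\eta,\eta'$.*

1. *$\|(L_u-L_v)p^2\|\le d_p(u+v)\,d_p(u-v)$. In particular, $\|L_\eta p^2\|\le E_{d_p}(\eta)$.*
2. *Every relation satisfies $\|(T(u_1,\dots,u_n)-1)p^2\|\le2\big(\sum_id_p(u_i)\big)^2$.*
3. *$\|(P_uP_v-P_{u+v})p\|\le2d_p(v)$.*
4. *$\|(\exp L_\eta-\exp L_{\eta'})p^2\|\le\|(L_\eta-L_{\eta'})p^2\|$.*
5. *$\|(\exp L_\eta-1-L_\eta)p^4\|\le E_{d_p}(\eta)^2$.*

**Proof.** We have the identity

$$[g]+[-g]-[h]-[-h]=[-g]\,([g+h]-1)\,([g-h]-1).$$

For (1), take $g=u\cdot(a+a')$ and $h=v\cdot(a+a')$, attach one factor $p$ to each difference, and apply Cauchy–Schwarz.

Taking $h=0$ shows that a symmetric distribution $Y$ satisfies $\|(Y-1)p^2\|\le2\,\mathrm E_{g\sim Y}H_p(g)^2$. If $\sum_i\sigma_iu_i=0$, then $T(u_1,\dots,u_n)$ is the law of $\sum_i\sigma_iu_i\cdot(a_i+a)$. Subadditivity and Minkowski's inequality give (2).

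For (3), couple the two distributions so that they differ by $v\cdot(a'-a)$. For (4), differentiate along the segment from $\eta$ to $\eta'$. Every exponential on this segment has norm one. Finally, (5) follows from (1) and

$$\exp L_\eta-1-L_\eta=L_\eta^2\int_0^1(1-t)\exp(tL_\eta)\,dt.\qquad■$$

The next lemma uses the shortness of the sketch to bound the energy.

**Lemma 5.3.** *If $p=T(z)$, then $E_{d_p}(z)\le8s$. If $p=\exp(L_\eta)$, then $E_{d_p}(\eta)\le8s$.*

**Proof.** Let $p$ be the law of a sum $Y=\sum_iY_i$ of independent variables, and let $p_i$ be the law of $Y-Y_i$. Independence gives $\sum_iI(Y_i;Y)\le\ln|G|\le2s$. Relative entropy dominates squared Hellinger distance, so

$$I(Y_i;Y)\ge\mathrm E\,\big\|\sqrt{[Y_i]p_i}-\sqrt p\,\big\|_2^2.$$

For an independent copy $Y_i'$, the triangle inequality gives $\mathrm E\,H_{p_i}(Y_i-Y_i')^2\le4I(Y_i;Y)$. By data processing, $H_p\le H_{p_i}$. Therefore $\sum_i\mathrm E\,H_p(Y_i-Y_i')^2\le8s$.

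Taking $Y_i=z_i\cdot a_i$ proves the first claim. For the second, take $n$ summands with law $\exp(L_\eta/n)$ and let $n\to\infty$. ■

### 5.2 The Simulation

Put $\xi=\gamma^{1/4}$. We write $A\lesssim A'$ if $A\le\Lambda^{c}A'$ for an absolute constant $c$ independent of $C$. By taking $C$ large, every quantity $\lesssim\xi$ can be made smaller than $\epsilon$ and than any given constant.

**Lemma 5.4.** *From the first batch one can find, with probability at least $1-\epsilon$, a legal $\tilde z$ such that $E_{d_p}(\tilde z)$ and $E_{d_p}(z)$ are within a factor of $4$ for all $p$.*

**Proof.** It suffices to achieve this for every $d_\chi$. The energy $E=E_{d_\chi}(z)$ is at most $4K$. If it is nonzero, it is at least $(2N|G|)^{-2}$.

Suppose that $U\ge E$. Apply Theorem 4.1 to the gauge $d=d_\chi/\sqrt U$ and the function $F=d^2$. By Hoeffding's inequality, we estimate $E$ within $U/10$, except with probability $2e^{-1/(200\gamma)}$.

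Start with $U=4K$. If the estimate is at least $0.4U$, report the interval $[0.3U,U]$. Otherwise $E<U/2$, so halve $U$ and repeat. Report zero if $U$ falls below the lower bound above. A union bound over $4^s\cdot O(\Lambda)$ tests shows that all reports are correct with probability at least $1-\epsilon$. Choose any legal $\tilde z$ consistent with all the reports. ■

From now on we condition on a successful first batch. Set

$$m=s+\lceil\log(1/\epsilon)\rceil+4,\qquad b=\frac{\epsilon^2}{ms},\qquad p=\exp\Big(b\sum_iL_{\tilde z_i}\Big),\qquad q=p^m.$$

By Lemmata 5.3 and 5.4, $E_{d_p}(z)\le32s/b$. We work with the gauge $d=d_p\sqrt{b/(32s)}$. It satisfies $E_d(z)\le1$ and $d_p\lesssim d$.

Choose $n=O(\log(KM))$ with $2^n>(2nKM+1)^2$. Any $n$ values in $[-KM,KM]^2$ have two equal subset sums, so they contain a nonempty relation. We can therefore delete relations of length at most $n$ from a list of such values until fewer than $n$ values are left. We call what is left a *remainder* of the list.

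**The rule.** Choose $\kappa$ uniformly in $[\xi,2\xi]$.

1. Call a bucket of the table *big* if $d(S_v)>\kappa$. Let $S^+$ be the list of counters of big buckets, and let $S^\circ$ be a remainder of the other counters.
2. Let $g(u)$ equal one for $d(u)\le\kappa$ and zero for $d(u)\ge\kappa+\xi^2$, with linear interpolation in $d(u)$. Let $\eta$ be the measure defined by the second batch.
3. Output a sample from $T(S^+)\,T(S^\circ)\,\exp(L_{g\eta})\,q$.

**Lemma 5.5.** *$\|T(z)q-T(z)\|\le8\epsilon$.*

**Proof.** Write $T=T(z)$. The left side is at most $2(\mathrm E_{h\sim q}H_T(h)^2)^{1/2}$. Expanding in characters and using $1-\hat q\le-\ln\hat q$ gives

$$\mathrm E_{h\sim q}H_T(h)^2\le\frac{mb}2E_{d_T}(\tilde z)\le16\,mbs=16\epsilon^2.\qquad■$$

For probability measures, write $Y\approx Y'$ if $\|(Y-Y')q\|=O(\epsilon)$. When we replace several factors in a product of probability measures, the errors add.

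Call a coordinate *light* unless it is the leader of a big bucket.

**Lemma 5.6.** *If every bucket of the table is quiet, then*

$$T(z)\approx T(S^+)\,T(S^\circ)\,\exp\Big(\sum_{i\text{ light}}L_{z_i}\Big).$$

**Proof.** The leader of a big bucket has gauge at least $\xi/2$, so there are at most $4/\xi^2$ big buckets. Every light coordinate has gauge at most $3\xi$. Split the light values into relations of length at most $n$ and a remainder $Z^\circ$.

*The relations.* Consider one of them, $u_1,u_2,\dots$, and let $e\lesssim\xi^2$ be its energy. Put $Y=\prod_iP_{u_i}$. By Lemma 5.2(2), $\|(Y-1)p^2\|\lesssim e$. Telescoping twice gives

$$Y^2-1-2\sum_iL_{u_i}=4\sum_{j<i}L_{u_i}L_{u_j}\prod_{k<j}P_{u_k}^2.$$

Also $Y-1=\frac12(Y^2-1)-\frac12(Y-1)^2$. Together with Lemma 5.2(1) and (5), these identities give

$$\Big\|\Big(Y-\exp\sum_iL_{u_i}\Big)p^4\Big\|\lesssim e^2.$$

The sum of $e^2$ over all the relations is $\lesssim\xi^2$. The energy of $Z^\circ$ is also $\lesssim\xi^2$, so we may add its terms to the exponent. Hence

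$$T(z)\approx\prod_{v\text{ big}}P_{l_v}\cdot T(Z^\circ)\cdot\exp\Big(\sum_{i\text{ light}}L_{z_i}\Big).\tag{5.1}$$

The factor $T(Z^\circ)$ cannot be dropped, since its Fourier coefficients may be close to $-1$. We recover it from the table.

*The signs.* Call a character *low* if $\hat p(\chi)\ge1/2$. Call a list *positive* if its measure $T$ has a positive Fourier coefficient at every low character. By Lemma 5.2(2), a relation with $\sum_id_p(u_i)\le1/3$ is positive. This applies to all relations deleted in forming $Z^\circ$ and $S^\circ$. It also applies to $(l_v,n_v,S_v)$ when $v$ is not big.

We claim that, in every bucket, the followers together with $n_v$ form a positive list. We use a classical rearrangement argument [18]. Subtract their mean from the followers' vectors $\sigma_ir(z_i)$. The centered vectors sum to zero. We can therefore order them so that each has nonpositive inner product with the sum of its predecessors. Their partial sums then have norm at most $(\pi/2)\sqrt{e_v}$. Restoring the mean adds at most $\gamma$.

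By (3.1), the corresponding partial sums $0=u_0,u_1,\dots,u_k=n_v$ of the values $\sigma_iz_i$ all have gauge at most $3\gamma$. Each triple consisting of $u_{j-1}$, the next value and $u_j$ is thus a positive relation. In the product of these triples, the intermediate sums occur twice. This proves the claim.

Now multiply all the positive lists obtained so far. Every value occurs twice, except those in $Z^\circ$, those in $S^\circ$, and the $n_v$ of big buckets. Put

$$Y_1=T(Z^\circ),\qquad Y_2=T(S^\circ)\prod_{v\text{ big}}P_{n_v}.$$

Then $Y_1Y_2$ has positive coefficients at all low characters.

*From signs to distance.* The values in $Y_1$ and $Y_2$ have total energy $\lesssim\xi^2$. Telescoping and Lemma 5.2(1) give $\|(Y_i^2-1)q\|\lesssim\xi^2$ for $i=1,2$. Let $W=(1-Y_1Y_2)/2$, so that $\|W\|\le1$. Since $W-W^2=(1-Y_1^2Y_2^2)/4$,

$$\|(W-W^m)q\|\le m\,\|(W-W^2)q\|\lesssim\xi^2.$$

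At a low character we have $0\le\widehat W\le1/2$. At every other character we have $0<\hat q\le2^{-m}$. All Fourier coefficients of $W^mq$ are therefore at most $2^{-m}$ in absolute value. So $\|W^mq\|\le\sqrt{|G|}\,2^{-m}\le\epsilon$. It follows that $Y_1Y_2\approx1$, and hence $Y_1\approx Y_1Y_2^2\approx Y_2$.

Substitute $Y_2$ for $Y_1$ in (5.1). Finally, replace $P_{l_v}P_{n_v}$ by $P_{S_v}$ in each big bucket. By Lemma 5.2(3), the total cost is $\lesssim\gamma/\xi^2=\xi^2$. ■

**Lemma 5.7.** *For every $\kappa$, averaging over the second batch gives $\mathrm E\exp(L_{g\eta})\approx\exp\big(\sum_ig(z_i)L_{z_i}\big)$.*

**Proof.** Write $L_{g\eta}=\sum_kA_k$, with one independent term for each atom. Let $e_k$ be the bound on the energy of that atom. By Lemma 5.2(5), both $\mathrm E\exp(A_k)$ and $\exp(\mathrm EA_k)$ differ from $1+\mathrm EA_k$ by $\lesssim e_k^2$ after multiplication by $p^4$. Since $\sum_ke_k^2\le\gamma$, independence gives $\mathrm E\exp(L_{g\eta})\approx\exp(\mathrm EL_{g\eta})$.

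Consider $F(u)=g(u)L_up^2$, with values in $\ell_1(G)$. The cutoff $g$ is $\xi^{-2}$-Lipschitz in $d(u)$ and vanishes for $d(u)\ge1$. By Lemma 5.2(1), $F$ becomes $d$-smooth after division by a factor $\lesssim\xi^{-2}$. Theorem 4.1 now gives

$$\Big\|\Big(\mathrm EL_{g\eta}-\sum_ig(z_i)L_{z_i}\Big)p^2\Big\|\lesssim\xi^{-2}\gamma\log(K/\gamma)\lesssim\xi.$$

Lemma 5.2(4) completes the proof. ■

**Proof of Theorem 5.1.** The gauge $d$ depends on the first batch, but is independent of the table and of the second batch. Thus, except with probability $O(\epsilon)$, Lemma 5.4 succeeds and every bucket of the table is quiet.

In that event, $g(z_i)$ equals the indicator that $i$ is light unless $d(z_i)\in[\kappa-\gamma,\kappa+\xi^2]$. Over the choice of $\kappa$, the coordinates in this interval have expected energy at most $2\xi$. By Lemma 5.2(1) and (4), the exponentials in Lemmata 5.6 and 5.7 differ by $\lesssim\xi$ in expectation, after multiplication by $q$. The output distribution is therefore within $O(\epsilon)$ of $T(z)q$. By Lemma 5.5, it is within $O(\epsilon)$ of $T(z)$. ■

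**Proof of Theorem 1.1 and Corollary 1.2.** Run the protocol of Theorem 4.1 with $\gamma=\Lambda^{-C}$. To solve $f$, sample $(G,\mu,R)$ from Lemma 2.1, apply Theorem 5.1, and apply $R$ to the result. Rescaling $\epsilon$ by a constant proves the theorem. With public coins, both parties know in advance which counters will be sampled and need to keep only those. This proves the corollary. ■

## 6 Constructions of Hash and Sign Families

### 6.1 Lossless Families

**Lemma 6.1.** *For $D=\lceil3\log N/\zeta\rceil$ and every $B\ge6k/\zeta$, there is a $(k,\zeta)$-lossless family.*

**Proof.** This is the standard probabilistic argument. Choose all hash values independently, and fix a nonempty $I$ with $|I|\le k$. The number of repeated values is dominated by a binomial variable with parameters $D|I|$ and $k/B$. It reaches $\zeta D|I|$ with probability at most $(ek/(\zeta B))^{\zeta D|I|}\le N^{-3|I|}$. Sum over $I$. ■

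### 6.2 Bilinear Signs

**Theorem 6.2.** *For every $N\ge2$ and $0<\tau<1$, there are matrices $X_1,\dots,X_N\in\mathbb F_2^{t\times t}$, with $2^t=2^{O(\sqrt{\log N})}/\tau$, such that the functions $\sigma_i(\alpha,\beta)=(-1)^{\alpha^TX_i\beta}$ are $\tau$-balanced.*

Let $\ell$ be the least even integer with $\ell^2\ge5\log N$, and put $t=\lceil\log(1/\tau)\rceil+2\ell+2$. We choose the matrices independently and uniformly.

**Lemma 6.3.** *For every fixed $\psi:\Omega\to[-1,1]$, we have $\Pr_{X_i}\big[|\mathrm E_\omega\psi\sigma_i|>\tau\big]\le N^{-5}$.*

**Proof.** Expand the $\ell$-th moment and average over $X_i$. The result is at most the probability that $\sum_{j=1}^\ell\alpha_j\beta_j^T=0$ for independent uniform vectors. This equation forces the ranks of the two lists $(\alpha_j)$ and $(\beta_j)$ to sum to at most $\ell$. So at least $\ell$ of the $2\ell$ vectors lie in the span of their predecessors in their own list. Each such event has conditional probability at most $2^{\ell-t}$. The moment is therefore at most $(2^{\ell+2-t})^\ell$, and Markov's inequality gives the bound $2^{-\ell^2}$. ■

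A sum $S=\sum_{i\in I}\pm\sigma_i$ of $k$ signed functions defines $k$ tests, namely $\mathrm{sign}(S)\mathbf 1[|S|\ge h]$ for $h=1,\dots,k$. Call $j\notin I$ *exceptional* for $S$ if $\sigma_j$ has absolute correlation greater than $\tau$ with one of these tests.

Given the matrices in $I$, the other indices are exceptional independently, each with probability at most $N^{-4}$. So more than $k$ of them are exceptional with probability at most $N^{-3(k+1)}$. There are at most $(2N)^k$ sums of $k$ terms. Hence we can fix matrices such that, for every $k$, every sum of $k$ terms has at most $k$ exceptional indices.

Let $\Psi(x)=x^4$ for $|x|\le1$, and $\Psi(x)=4|x|-3$ otherwise. This function is convex. Call a signed set of size $n$, with sum $S$, *good* if

$$\mathrm E_\omega\Psi(bS)\le8\tau bn+168b^4n^2\qquad\text{for all }b>0.$$

**Lemma 6.4.** *Every nonempty signed set contains a good subset with at least half of its elements.*

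**Proof.** Build the subset one element at a time, always taking an element that is not exceptional for the current sum. This is possible as long as fewer than half of the elements have been taken. Let $S_0=0,S_1,\dots,S_n$ be the resulting sums, and put $f_k=\mathrm E\Psi(bS_k)$.

The function $\Psi'(bS_k)/4$ is a nonnegative combination of the tests of $S_k$, with total weight at most one. Also $\Psi''(x)\le12\min\{x^2,1\}$ almost everywhere, and $\min\{x^2,1\}\le\sqrt{\Psi(x)}$. Taylor's formula gives

$$f_{k+1}\le f_k+4b\tau+12b^2\big(\sqrt{f_k}+b^2\big).$$

So $f=\max_kf_k$ satisfies $f\le4bn\tau+12nb^2\sqrt f+12nb^4$. The middle term is at most $f/2+72n^2b^4$, and the claim follows. ■

**Proof of Theorem 6.2.** First let $r\in\mathbb R^N$ be nonzero. Write $r$ as a nonnegative combination of the signed indicators of its level sets $\{i:|r_i|\ge h\}$. By repeated use of Lemma 6.4, a signed set of size $n$ splits into good sets of sizes at most $n,n/2,n/4,\dots$. This gives $\sum_ir_i\sigma_i=\sum_j\lambda_jS_j$, where $\lambda_j>0$ and $S_j$ is the sum of a good set of size $n_j$.

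We have $\sum_j\lambda_jn_j=\|r\|_1$. Writing $r^*$ for the decreasing rearrangement of $|r|$, we also have

$$A:=\sum_j\lambda_j\sqrt{n_j}\le4\sum_{n}\frac{r_n^*}{\sqrt n}\le4\sqrt{1+\ln N}\,\|r\|_2.$$

Apply convexity with the weights $\lambda_j\sqrt{n_j}/A$ and the scales $b=A/\sqrt{n_j}$. We obtain

$$\mathrm E_\omega\Psi\Big(\sum_ir_i\sigma_i\Big)\le8\tau\|r\|_1+168A^4=8\tau\|r\|_1+O(\log^2N)\|r\|_2^4.$$

For Euclidean vectors $r_i$, apply this bound to the scalars $\langle g,r_i\rangle/\lambda$ and average over a standard Gaussian vector $g$. Whenever $\|\sum_i\sigma_i(\omega)r_i\|_2>\lambda$, the Gaussian average of $\Psi$ is at least a positive constant. On the right side, use

$$\mathrm E|\langle g,r_i\rangle|\le\|r_i\|_2,\qquad \mathrm E\Big(\sum_i\langle g,r_i\rangle^2\Big)^2\le3\Big(\sum_i\|r_i\|_2^2\Big)^2.$$

This gives the inequality of Definition 3.3. ■

## 7 Concluding Remarks and Open Problems

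**Computation.** The remaining part of the question of [20] for symmetric problems is the cost of the interaction phase. Evaluating one of our counters requires scanning up to $K^{1/2+o(1)}$ cells. Our method therefore does not give poly-logarithmic computation even for Euclidean distance.

**Explicitness and the subpolynomial factor.** The public data contain $\mathrm{poly}(\Lambda)$ bits per coordinate and are chosen by the probabilistic method. An explicit version of Theorem 6.2 would be the main step toward an explicit protocol. The factor $2^{O(\sqrt{\log N})}$ enters only through Lemma 6.3, and a different sign family might remove it.

**Weaker symmetry.** Invariance under sign changes makes the steps $z_i\cdot a_i$ symmetric, which is what gives the quadratic bounds in Lemma 5.2. With invariance under permutations alone, the steps may have a drift. We do not know whether Theorem 1.1 extends to that case.
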